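# Limits on delivering a causal effect under multiple versions of treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment has multiple versions that are unconfounded given covariates, the ordinary adjusted mean is the mean outcome of a regime that assigns versions as they were assigned in the study population. We ask how nearly a protocol built from the records of $n$ treated patients can deliver that outcome, in expectation, to a new patient. We consider a randomized trial with bounded outcomes, $d$ uniform periodic covariates, and $m$ versions that have comparable assignment probabilities and no assumed similarity to one another. The adjusted mean is then estimable at rate $n^{-1/2}$. If $m\ge n^{1+2/d}$, however, every protocol has worst-case shortfall at least of order $n^{-4/d}$, however smoothly assignment and outcomes depend on the covariates. For protocols that ignore the recorded outcomes the bound is $n^{-2/d}$. Both rates are attained, without tuning parameters, when assignment probabilities and outcome regressions have two bounded derivatives. We also give the optimal exponents for rougher assignment when the regressions are at least as smooth as the assignment probabilities, and a lower bound for every $m\ge2$.

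## 1. Introduction

A label such as "surgery" or "exercise" usually covers many versions of treatment. VanderWeele and Hernán (2011, Theorems 5 and 8) showed that the ordinary adjusted mean still has a causal meaning. If version is unconfounded given covariates, it is the mean outcome under the *representative regime* (Taubman et al., 2008), which gives each individual a version drawn from those received by treated individuals with the same covariates. They also cautioned that such an intervention may be out of practical reach.

The natural strengthening of their result would be to construct an intervention that does as well. Suppose a trial finds that individually designed rehabilitation programs are better than usual care, and every program was recorded well enough to be repeated. A health system now wants to obtain the reported benefit. It cannot simply run the representative regime, since no trial patient has exactly the covariates of the next patient. It cannot evaluate the programs one by one, since few were used twice. Redefining each version as a separate treatment therefore does not help.

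We determine how much of the benefit must be lost. In the model of section 2, with many versions and smooth covariate effects, the best possible shortfall is of order $n^{-4/d}$. Rules that only imitate the observed assignments cannot improve on $n^{-2/d}$. Thus, although the representative regime is defined without reference to outcomes, an optimal attempt to match its value must use them.

Statistical work on representative regimes and on numerous treatments has concerned the estimation of effects (Young et al., 2019; Kramer et al., 2026). Our criterion is closer to those of imitation learning and of safe improvement on an estimated policy (Simão et al., 2020). For finitely many covariate values, Rajaraman et al. (2020) gave bounds for imitation that do not depend on the number of actions, with a lower bound driven by unobserved covariate values. Foster et al. (2024) bounded the loss from imitation using the Hellinger error of the fitted rule and the variability of outcomes. The order $n^{-2/d}$ is familiar from the bias of matching (Abadie and Imbens, 2006), and reflects the limited accuracy of positive linear approximation (Korovkin, 1960). Those two results concern particular procedures, whereas our main lower bound covers all protocols. We know of no earlier minimax rates for the present problem.

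Section 2 defines the shortfall, and section 3 gives the lower bounds. Section 4 describes protocols that attain them. Section 5 treats the case of few versions. An illustration is given in section 6 and a discussion in section 7. Proofs are in the supplementary materials.

## 2. The Representative Regime and the Shortfall of a Protocol

Let $A=1$ denote treatment, $K\in\{1,\dots,m\}$ its version, and $L$ the covariates. Let $Y(k)\in[0,1]$ be the potential outcome under version $k$, with larger values preferred. We assume consistency, no interference, and $Y(k)\amalg\{A,K\}\mid L$. Write

$$w_k(l)=m\,pr(K=k\mid A=1,L=l),\qquad \mu_k(l)=\mathrm E\{Y(k)\mid L=l\}.$$

With $\operatorname{av}_k$ denoting $m^{-1}\sum_k$, the result of VanderWeele and Hernán is that the representative regime has mean outcome

$$\theta=\mathrm E\{\eta(L)\},\qquad\text{where }\ \eta(l)=\operatorname{av}_k w_k(l)\mu_k(l)=\mathrm E(Y\mid A=1,L=l).$$

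Except in Theorem 3, we take $A$ to be randomized independently of $L$, and $L$ to be uniform on the torus $\mathbb R^d/\mathbb Z^d$. The mean outcome among the treated then estimates $\theta$ at rate $n^{-1/2}$, without any data on versions. Periodicity removes boundary effects. Our lower bounds also hold for covariates on the unit cube, since periodic functions form a subclass.

For $s>0$, let $\|f\|_{C^s}$ be the Hölder norm. It is the maximum of the suprema of $|f|$ and its absolute derivatives up to order $j=\lceil s\rceil-1$, and of the $(s-j)$-Hölder constants of the derivatives of order $j$. Fix $\alpha,\beta>0$ and $M\ge2$. The model $\mathcal P_m$ consists of the laws for which

$$w_k\ge 1/M,\qquad \|w_k\|_{C^\alpha}\le M,\qquad \|\mu_k\|_{C^\beta}\le M\qquad\text{for all }k.\tag{1}$$

Every version thus has probability of order $1/m$ for every patient. The index $k$ is only a label, and no smoothness across versions is assumed.

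The data are $n\ge2$ independent records $(L_i,K_i,Y_i)$ of treated patients. A *protocol* is any measurable rule that turns the data and a new patient's covariates $l$ into probabilities $\hat\pi_k(l)$ over the versions. It is *blind* if it does not use the $Y_i$. Its *shortfall* is

$$\theta-\mathrm E\int\sum_k\hat\pi_k(l)\mu_k(l)\,dl,\tag{2}$$

where the expectation is over the data. A protocol need not resemble the representative regime and is not penalized for doing better. Let $R(n,m)$ be the infimum over protocols of the supremum of (2) over $\mathcal P_m$. Let $R_0(n,m)$ be the same quantity for blind protocols.

Throughout, $h=n^{-1/d}$, which is the order of the distance between neighboring patients. The positive constants $c$ and $C$ depend only on $d,\alpha,\beta,M$.

## 3. Lower Bounds Under Multiple Versions of Treatment

**Theorem 1.** Let $m\ge2$ and $b(H)=h^2H^{\alpha-2}$. For every $H$ with $h\le H\le\min\{1,hm^{1/(d+2)}\}$,

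$$R(n,m)\ge c\,b(H)\min\{H^\beta,b(H)\},\qquad R_0(n,m)\ge c\,b(H)H^\beta .$$

In particular, if $m\ge n^{1+2/d}$ then, for all $\alpha$ and $\beta$,

$$R(n,m)\ge c\,n^{-4/d},\qquad R_0(n,m)\ge c\,n^{-2/d}.$$

The parameter $H$ is the distance over which assignment and outcomes vary in the examples that prove the theorem. At $H=h$ the difficulty is the familiar one that some neighborhoods contain no patients. With many versions the difficulty persists at much larger $H$, where every neighborhood is well populated.

In these examples, the use of a version for a previous patient is favorable evidence about its effect on a new patient only if the two patients are within a small multiple of $h$. Its use at any greater distance is neutral or unfavorable. Smoothness would ordinarily be exploited by giving some distant patients negative weights. A protocol cannot give a version with negative probability, and there are too few repeated versions to compensate.

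The loss can exceed a treatment effect that the trial has firmly established.

**Theorem 2.** Let $d>8$ and $m\ge n^{1+2/d}$. For each $n$ there is a family of trials with $n$ patients per arm, binary outcomes, treated arm in $\mathcal P_m$, and a single version of control, with the following properties.

(i) In every trial treatment is better on average than control. The usual two-sample test at any fixed level detects this with probability tending to one, uniformly over the family.

(ii) Every protocol for assigning versions of treatment, even one using data from both arms, has a lower expected outcome than control in some trial of the family.

In these trials there is no unmeasured confounding, every version is recorded, and new patients come from the same population. The value of $\theta$ is constant over the family, so it could even be disclosed to the protocol.

## 4. Protocols That Attain the Bounds

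We first describe how to draw a *donor* for a new patient at $l$ from a set of records. List all displacements $z\in[-1,1]^d$ for which $l+z$ equals one of the recorded $L_i$ modulo $\mathbb Z^d$. Among probability distributions on this list with mean zero, take one that minimizes the mean of $|z|^2$. Ties are broken by taking the probability vector of least Euclidean norm. Draw a displacement from this distribution, and let the donor be the corresponding patient. These are the weights of Delaunay interpolation, which Abadie and L'Hour (2021) related to synthetic controls.

Now form two disjoint sets of $\lfloor n/2\rfloor$ records and draw one donor from each, independently.

* The *one-donor protocol* gives the new patient the first donor's version. It is blind.
* The *two-donor protocol* gives the first donor's version with probability equal to that donor's outcome, and otherwise gives the second donor's version.

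For binary outcomes the second rule repeats a success and replaces a failure, in the spirit of Zelen's (1969) play-the-winner rule. Neither protocol requires knowledge of $\alpha$, $\beta$, $M$ or $m$.

**Theorem 3.** Suppose that (1) holds and that the covariates of the treated have any density on the torus that is at least $1/M$. Treatment need not be randomized. For every $m$ and every $l$, the expected outcome of the two-donor protocol for a patient at $l$ is at least

$$\eta(l)-C\,n^{-2\min(\alpha,\beta,2)/d}.$$

The reason for the factor two in the exponent is as follows. If the effects of the versions have standard deviation $\sigma$, an error of size $e$ in the assignment probabilities costs at most a multiple of $e\sigma$. Weighting versions by their outcomes gains a multiple of $\sigma^2$; such weighting is a known device for improving a policy (Dayan and Hinton, 1997). The net loss is at most of order $e^2$, whatever the value of $\sigma$.

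For $\alpha,\beta\ge2$ and $m\ge n^{1+2/d}$, Theorems 1 and 3 show that $n^{-4/d}$ is the minimax rate even in observational studies with unknown, nonsmooth propensity scores, subject to the density condition. In the randomized setting the same protocol also exploits additional smoothness of the outcomes.

**Theorem 4.** Let $m\ge n^{1+2/d}$. Put $\ell_n=\log n$ if $\alpha+\beta=2$, and $\ell_n=1$ otherwise.

(i) For all $\alpha,\beta>0$, with $r_0=\min(\alpha+\beta,2)$,

$$c\,n^{-r_0/d}\le R_0(n,m)\le C\ell_n\,n^{-r_0/d}.$$

(ii) Let $\bar\alpha=\min(\alpha,2)$ and suppose $\beta\ge\bar\alpha$. Then

$$c\,n^{-r/d}\le R(n,m)\le C\ell_n\,n^{-r/d},\qquad r=\min\Big\{\bar\alpha+\beta,\ \frac{4\beta}{2+\beta-\bar\alpha}\Big\}.$$

The upper bounds hold for every $m$. They are attained by the one-donor and two-donor protocols respectively.

There are thus three regimes.

| Smoothness | $r$ (all protocols) | $r_0$ (blind protocols) |
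|---|---|---|
| $\alpha\le\beta,\ \alpha+\beta\le2$ | $\alpha+\beta$ | $\alpha+\beta$ |
| $\alpha\le\beta,\ \alpha<2<\alpha+\beta$ | $4\beta/(2+\beta-\alpha)$ | $2$ |
| $\alpha,\beta\ge2$ | $4$ | $2$ |

Within this range, outcomes improve the exponent exactly when $\alpha+\beta>2$. In the last regime the worst-case shortfall can be made negligible relative to $n^{-1/2}$ if and only if $d<8$. For blind protocols the condition is $d<4$.

## 5. When the Versions Are Few

The ceilings of 2 and 4 on the exponents are caused by the number of versions. They disappear when each version is seen often enough.

**Theorem 5.** For all $m\ge2$ and $\alpha,\beta>0$,

$$R(n,m)\le R_0(n,m)\le C\Big(\frac{m\log n}{n}\Big)^{(\alpha+\beta)/d}.$$

If $\beta\ge\alpha$, Theorem 1 with $H=h$ gives $R(n,m)\ge cn^{-(\alpha+\beta)/d}$. For bounded $m$ this is therefore the minimax rate up to a logarithmic factor, and a blind protocol achieves it. More generally, if $m\le n^{1-\gamma}$ for some $\gamma>0$, the rate $n^{-4/d}$ is beaten once $\alpha+\beta>4/\gamma$.

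## 6. Illustration

We illustrate the difference between the two protocols with an example that can be computed exactly. Let $m\ge4$, let $l_1$ be the first covariate, and for $0\le\varepsilon\le1/2$ put

$$w_k(l)=1+\tfrac12\cos 2\pi(l_1-k/m),\qquad \mu_k(l)=\tfrac12+\varepsilon\cos 2\pi(l_1-k/m).$$

Each version is used most where it works best, and $\theta=1/2+\varepsilon/4$. Let $Z$ be a donor's displacement and let $\phi=\mathrm E\cos 2\pi Z_1$, so that $1-\phi\le Ch^2$. By formula (9) below, the one-donor and two-donor shortfalls are

$$\frac{\varepsilon(1-\phi)}4\qquad\text{and}\qquad\frac{\varepsilon(1-\phi)}4-\frac{7\varepsilon^2\phi}{16}.$$

The first grows with the importance $\varepsilon$ of the versions. For $\phi>0$ the second never exceeds $(1-\phi)^2/(28\phi)$. If $\phi=0.9$, the first protocol can lose 1.25 percentage points, whereas the second loses at most 0.04. For the second protocol, the hardest case is one in which versions matter too little for outcomes to reveal much about them. The proof of Theorem 1 uses this case.

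## 7. Discussion

The interpretation given by VanderWeele and Hernán holds however many versions there are. We have shown that its conversion into an intervention is limited by their number. In the smooth model with many versions, the adjusted mean can be delivered to within order $n^{-4/d}$, and in the worst case no closer.

The lower bounds rely on the absence of structure across versions. They need not apply when versions are doses with a smooth dose-response relation. The upper bounds average over the study data, and assume that a recorded version can be repeated for a new patient.

Three questions remain. Our bounds do not meet for all intermediate values of $m$. Nor do they always meet for protocols that use outcomes when $\beta<\min(\alpha,2)$. Finally, we have not settled whether the logarithmic factors are needed.

## Supplementary Materials: Proofs of Theorems 1-5

### Proof of Theorem 1

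We bound the average shortfall under a prior on $\mathcal P_m$. Correlated perturbations of an assignment probability and a regression were used by Robins et al. (2009). The moment conditions below are a simple form of moment matching (Lepski et al., 1999).

Denote the scale in the statement by $H_*$. We use small constants $\kappa,c_0,c_2\in(0,1]$, to be chosen at the end. Until then, the constants $C$ do not depend on them. Divide the torus into cubes of side $H=1/\lceil 1/(c_0H_*)\rceil$, so that $c_0H_*/2\le H\le c_0H_*$. Put

$$\lambda=nH^d,\qquad \tau=\min\{1,(\kappa h/H)^2\}.$$

The restrictions on $H_*$ give

$$\lambda\le c_0^d\,m^{d/(d+2)},\qquad \tau\ge\kappa^2(h/H_*)^2\ge\kappa^2m^{-2/(d+2)}.\tag{3}$$

*Step 1: types.* Let $J=d+1$ and let $\zeta$ be uniform on $\{1,\dots,J+1\}$. Since the Vandermonde matrix is invertible, there is a function $g$ with $\mathrm E\{g(\zeta)\zeta^j\}=1(j=1)$ for $0\le j\le J$. Let $\xi$ be uniform on $\{-1,1\}^{d+2}$, independently of $\zeta$. The *type* $T=(\zeta,\xi)$ takes $D=(d+2)2^{d+2}$ values. We assume $m\ge D$ until the last paragraph of the proof.

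Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. For $x,y\in[0,1]^d$ define

$$u_T(x)=\zeta\,\psi(x)\;\xi\cdot(1,\,x,\,|x|^2),\qquad v_T(y)=g(\zeta)\,\psi(y)\;\xi\cdot(\tau-|y|^2,\,2y,\,-1).$$

For uniform $T$, both have mean zero, and

$$\mathrm E\{v_T(y)u_T(x)\}=\psi(x)\psi(y)(\tau-|x-y|^2),\qquad \mathrm E\Big\{v_T(y)\prod_{i=1}^ju_T(x_i)\Big\}=0\quad(2\le j\le J).\tag{4}$$

*Step 2: the prior.* Let $m'=D\lfloor m/D\rfloor\ge m/2$. Independently in each cube, assign types $T_1,\dots,T_{m'}$ to the first $m'$ versions uniformly at random, subject to each type occurring $m'/D$ times. At a point $l$ of that cube with rescaled coordinate $x\in[0,1]^d$, set

$$w_k(l)=1+\rho\,u_{T_k}(x),\qquad\mu_k(l)=\tfrac12+\varepsilon\,v_{T_k}(x).$$

For $k>m'$ set $w_k=1$ and $\mu_k=1/2$. Outcomes are Bernoulli. Take $\rho=c_1H^\alpha$, and

$$\varepsilon=\min(c_1H^\beta,c_2\rho\tau)\ \text{ for the bound on }R,\qquad \varepsilon=c_1H^\beta\ \text{ for the bound on }R_0 .$$

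The types are balanced, so $\operatorname{av}_kw_k=1$. The bumps have disjoint supports, and each derivative of $u_T$ and $v_T$ is bounded uniformly in $\tau\le1$. Hence a small $c_1=c_1(d,\alpha,\beta)$ ensures (1), together with $|\rho u_T|\le1/4$ and $|\varepsilon v_T|\le1/8$. By (4), every assignment of types gives

$$\theta=\tfrac12+\frac{m'}m\,\varepsilon\rho\tau I\ \ge\ \tfrac12+\tfrac12\varepsilon\rho\tau I,\qquad I=\int\psi^2.\tag{5}$$

Fix $l$, with rescaled coordinate $y$ in its cube $Q$. Let $p_k$ be the posterior mean of $v_{T_k}(y)$ given the data available to the protocol, with $p_k=0$ for $k>m'$. Averaged over the prior, the protocol's expected outcome at $l$ is at most $1/2+\varepsilon\,\mathrm E\max_kp_k$. We will show that

$$\mathrm E\max_kp_k\le\rho\tau I/4.\tag{6}$$

*Step 3: a crude bound.* The posterior factorizes over cubes. A patient in $Q$ with coordinate $x_i$ and version $k\le m'$ contributes the likelihood factor

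$$\{1+\rho u_{T_k}(x_i)\}\{1+2\varepsilon'(2Y_i-1)v_{T_k}(x_i)\},$$

where $\varepsilon'=\varepsilon$ for $R$ and $\varepsilon'=0$ for $R_0$. In both cases $\varepsilon'\le c_2\rho\tau$, so the logarithm of the factor is at most $C\rho$ in absolute value.

Reweighting a probability law by a function whose logarithm is bounded in absolute value by $t$ moves it by at most $1-e^{-2t}\le2t$ in total variation. Let $N$ be the number of patients in $Q$, which is binomial with mean $\lambda$. Since each $T_k$ is uniform under the prior,

$$|p_k|\le C\rho N\quad\text{for all }k.\tag{7}$$

*Step 4: information from other versions.* Call the data *good* if $N\le m'/3$ and no version is received by more than $J$ patients in $Q$. Fix good data. Let $B_0$ be the set of versions $k\le m'$ observed in $Q$, and let $N_k$ count the patients in $Q$ with version $k$.

For $B\subseteq B_0$, let $\nu_{k,B}$ be the law of $T_k$ after the prior is reweighted by the factors of the patients whose versions lie in $B$. Let $\nu$ be the uniform law on types. Let $t_*$ be the largest total variation distance between $\nu_{k,B}$ and $\nu$, over all $B\subseteq B_0$ and $k\le m'$ with $k\notin B$.

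If $k\notin B$ then, given the types of the versions in $B$, the type $T_k$ is a uniform draw from the $m'-|B|$ that remain. Consequently

$$\nu_{k,B}-\nu=-\frac1{m'-|B|}\sum_{j\in B}(\nu_{j,B}-\nu).$$

For $j\in B$, the law $\nu_{j,B}$ is $\nu_{j,B\setminus\{j\}}$ reweighted by $N_j$ factors, so it lies within $t_*+C\rho N_j$ of $\nu$. It follows that $t_*\le(Nt_*+C\rho N)/(m'-N)$. Since $N/(m'-N)\le1/2$, we obtain $t_*\le C\rho N/m$.

*Step 5: information from the version itself.* The posterior law of $T_k$ is $\nu_{k,B_0\setminus\{k\}}$ reweighted by at most $J$ factors, whose product lies between two positive constants. Replacing $\nu_{k,B_0\setminus\{k\}}$ by $\nu$ therefore changes $p_k$ by at most $Ct_*$. Dropping the outcome terms from these factors changes it by at most $C\varepsilon'$. By (4), what remains is

$$\frac{\mathrm E_\nu[v_T(y)\prod_i\{1+\rho u_T(x_i)\}]}{\mathrm E_\nu\prod_i\{1+\rho u_T(x_i)\}}=\frac{\rho\sum_i\psi(x_i)\psi(y)(\tau-|x_i-y|^2)}{\mathrm E_\nu\prod_i\{1+\rho u_T(x_i)\}},$$

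where $i$ ranges over the patients in $Q$ with version $k$. A term of the sum is positive only if that patient is within distance $H\sqrt\tau\le\kappa h$ of $l$. Let $N'$ count all patients within distance $\kappa h$ of $l$, so that $\mathrm EN'\le(2\kappa)^d$. For good data we have shown

$$\max_kp_k\le C(\rho\tau N'+\rho N/m+c_2\rho\tau).\tag{8}$$

*Step 6: conclusion.* Given the types and covariates, patients' versions are independent, and each value has probability at most $2/m$. The probability that some version occurs $J+1$ times in $Q$ is thus at most $N^{J+1}(2/m)^J$. Also $1(N>m'/3)\le(6N/m)^J$. The usual bound on binomial moments gives

$$\mathrm E\{N\,1(\text{not good})\}\le C\,\mathrm E(N^{J+2})/m^J\le C(\lambda+\lambda^{J+2})/m^J.$$

By (3) and the identity $d(J+2)+2=J(d+2)$, this is at most $Cc_0^d\kappa^{-2}\tau$. Likewise $\lambda/m\le c_0^d\kappa^{-2}\tau$. Using (8) for good data and (7) otherwise,

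$$\mathrm E\max_kp_k\le C\rho\tau\,(\kappa^d+c_0^d\kappa^{-2}+c_2).$$

Choosing first $\kappa$ and then $c_0$ and $c_2$ small gives (6). By (5), every protocol under consideration has average shortfall at least $\varepsilon\rho\tau I/4$. By (3), $\rho\tau\ge c\,b(H_*)$. The two choices of $\varepsilon$ now give the two bounds. If $m\ge n^{1+2/d}$, the value $H_*=1$ is allowed, and $b(1)=h^2$.

Finally, if $2\le m<D$, use two types $T=\pm1$ with $u_T=v_T=T\psi$, $\tau=1$ and $m'=2\lfloor m/2\rfloor$. Then (5) and (7) still hold. Now (7) alone gives $\mathrm E\max_kp_k\le C\rho\lambda\le C\rho c_0^dD$, which implies (6) for small $c_0$. Since $\rho\ge c\,b(H_*)$, the conclusion follows as before. ∎

### Proof of Theorem 2

For the treated arm take the family used to bound $R$, with $H_*=1$. Put $G=\varepsilon\rho\tau I/4\ge cn^{-4/d}$. By (5), $\theta$ is constant over the family. Let control outcomes be Bernoulli with mean $\theta-G/2$, independently of the covariates.

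The treatment effect is $G/2$, and $\sqrt n\,G\to\infty$ because $d>8$. The difference in sample means has variance at most $1/(2n)$, and its estimated standard error is $O(n^{-1/2})$. Chebyshev's inequality gives (i).

The control data are independent of the types, so they leave the posterior unchanged. Every protocol therefore has expected outcome at most $\theta-G$ on average over the family, and hence in at least one member. This gives (ii). ∎

### Proof of Theorem 3

Each patient supplies a displacement in every closed orthant. A finite set meeting every closed orthant has zero in its convex hull, since no linear function is positive on all of it. The donor distribution is therefore well defined.

Let $t_0\le1$ be the least $t$ such that each of the $2^d$ orthant cubes of side $t$ at the origin contains a displacement. For $t\le1$,

$$pr(t_0>t)\le2^d\exp(-\lfloor n/2\rfloor t^d/M).$$

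The selected displacement $Z$ thus satisfies $\mathrm EZ=0$ and $\mathrm E|Z|^2\le d\,\mathrm Et_0^2\le Ch^2$. Write $Pf(l)=\mathrm Ef(l+Z)$, averaging over both the records and the draw, and put $\Delta f=Pf-f$.

Donors are chosen from covariates alone, and the two donors are independent. Hence

$$m\,\mathrm E\hat\pi_k=\begin{cases}Pw_k&\text{for one donor,}\\ P(w_k\mu_k)+(1-P\eta)Pw_k&\text{for two donors.}\end{cases}\tag{9}$$

Taylor's theorem, $\mathrm EZ=0$ and Jensen's inequality give

$$\|\Delta f\|_\infty\le Ch^s\|f\|_{C^s}\qquad(0<s\le2).\tag{10}$$

For two donors, (9) can be written as $m\,\mathrm E\hat\pi_k=w_k+w_k(\mu_k-\eta)+e_k$, where

$$e_k=\Delta(w_k\mu_k)+(1-\eta)\Delta w_k-(\Delta\eta)Pw_k,\qquad \operatorname{av}_ke_k=0.$$

Let $\bar\mu=\operatorname{av}_k\mu_k$ and $\tilde\mu_k=\mu_k-\bar\mu$. The shortfall at $l$ equals

$$-\operatorname{av}_kw_k(\mu_k-\eta)^2-\operatorname{av}_ke_k\tilde\mu_k\ \le\ -M^{-1}\operatorname{av}_k\tilde\mu_k^2-\operatorname{av}_ke_k\tilde\mu_k.\tag{11}$$

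Completing the square bounds this by $(M/4)\operatorname{av}_ke_k^2$. With $s=\min(\alpha,\beta,2)$, the functions $w_k$, $w_k\mu_k$ and $\eta$ have $C^s$ norms at most $C$. So $|e_k|\le Ch^s$ by (10). ∎

### Proof of Theorem 4

*Lower bounds.* For (i), apply Theorem 1 with $H=h$ and with $H=1$. For (ii) with $\alpha\ge2$, we have $r=4$ and take $H=1$. For (ii) with $\alpha<2$, take $H=h$ and $H=h^{2/(2+\beta-\alpha)}$. These give $ch^{\alpha+\beta}$ and $ch^{4\beta/(2+\beta-\alpha)}$.

*A Fourier bound.* Since $L$ is uniform, the law of $Z$ does not depend on $l$. Thus $\Delta$ multiplies the Fourier coefficient at $\omega\in\mathbb Z^d$ by $\mathrm Ee^{2\pi i\omega\cdot Z}-1$. Because $\mathrm EZ=0$, this multiplier has modulus at most $C\min(1,h^2|\omega|^2)$.

We use a standard consequence of Jackson's approximation theorem and Parseval's identity: the part of $f$ with frequencies $|\omega|\ge t$ has $L^2$ norm at most $Ct^{-s}\|f\|_{C^s}$. Writing $f_j$ for the part with $2^j\le|\omega|<2^{j+1}$, we have

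$$\Big|\int v\,\Delta f\Big|\le C\sum_{j\ge0}\min(1,4^jh^2)\,\|f_j\|_2\|v_j\|_2.\tag{12}$$

*Upper bound in (i).* By (9), the one-donor shortfall is $-\operatorname{av}_k\int\mu_k\Delta w_k$. By (12) it is at most

$$C\sum_{j\ge0}\min(1,4^jh^2)2^{-j(\alpha+\beta)}\le C\ell_nh^{r_0}.$$

*Upper bound in (ii).* We first show that if $\|f\|_{C^{\bar\alpha}}\le C$ and $\|v\|_{C^\beta}\le C$, then

$$\Big|\int v\,\Delta f\Big|\le C\big(h^{r/2}\|v\|_2+\ell_nh^r\big).\tag{13}$$

If $\bar\alpha=2$, then $r=4$ and (10) suffices. If $\bar\alpha+\beta\le2$, then $r=\bar\alpha+\beta$ and the calculation for (i) applies. Otherwise put $H=h^{2/(2+\beta-\bar\alpha)}$, so that $h^2H^{\bar\alpha-2}=H^\beta=h^{r/2}$. The sum in (12) is then at most

$$Ch^2\|v\|_2\sum_{2^j\le1/H}2^{j(2-\bar\alpha)}+Ch^2\sum_{2^j>1/H}2^{j(2-\bar\alpha-\beta)}\le Ch^2H^{\bar\alpha-2}(\|v\|_2+H^\beta).$$

This proves (13).

Now let $\sigma^2=\operatorname{av}_k\|\tilde\mu_k\|_2^2$ and $\tilde\eta=\eta-\bar\mu=\operatorname{av}_kw_k\tilde\mu_k$. We bound $|\operatorname{av}_k\int e_k\tilde\mu_k|$ using

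$$e_k=\Delta(w_k\mu_k)+(1-\bar\mu)\Delta w_k-\tilde\eta\,\Delta w_k-(\Delta\eta)Pw_k.$$

For the first two terms apply (13) with $(f,v)=(w_k\mu_k,\tilde\mu_k)$ and $(f,v)=(w_k,(1-\bar\mu)\tilde\mu_k)$. The first application uses $\beta\ge\bar\alpha$. These terms contribute at most $C(h^{r/2}\sigma+\ell_nh^r)$. The third contributes at most $Ch^{\bar\alpha}\sigma^2$, by (10) and $\|\tilde\eta\|_2\le M\sigma$. The fourth contributes at most $M\sigma\|\Delta\eta\|_2$.

To bound $\Delta\eta=\Delta\bar\mu+\operatorname{av}_k\Delta(w_k\tilde\mu_k)$, note that $\|\Delta\bar\mu\|_\infty\le Ch^{\min(\beta,2)}$ and

$$\Delta(w_k\tilde\mu_k)(l)=\mathrm E[\{w_k(l+Z)-w_k(l)\}\tilde\mu_k(l+Z)]+w_k(l)\Delta\tilde\mu_k(l).$$

By Minkowski's inequality, the first term on the right has $L^2$ norm at most $Ch^{\min(\alpha,1)}\|\tilde\mu_k\|_2$. For any $\delta\in(0,1)$, splitting the frequencies at $\delta/h$ gives

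$$\|\Delta\tilde\mu_k\|_2\le C\delta^2\|\tilde\mu_k\|_2+C(h/\delta)^\beta.$$

Since $r/2\le\min(\beta,2)$, it follows that

$$\|\Delta\eta\|_2\le C\{h^{\min(\alpha,1)}+\delta^2\}\sigma+C\delta^{-\beta}h^{r/2}.$$

Fix $\delta$ sufficiently small. For all $n$ above a constant, the multiples of $\sigma^2$ in these bounds total at most $\sigma^2/(2M)$. Integrating (11), the shortfall is then at most

$$-\frac{\sigma^2}{2M}+Ch^{r/2}\sigma+C\ell_nh^r\le C\ell_nh^r.$$

The remaining values of $n$ are covered by enlarging $C$, since no shortfall exceeds one. ∎

### Proof of Theorem 5

Let $C_1$ be a large constant. We may assume that $m\log n/n$ is below a small constant depending on $C_1$, since otherwise the bound is trivial. Choose $H$ with $1/H$ an integer and

$$C_1m\log n/n\le H^d\le2^dC_1m\log n/n.$$

Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $\max(\alpha,\beta)$ on each cube of side $H$. Its kernel $\Pi(l,x)$ is bounded by $CH^{-d}$ and vanishes unless $l$ and $x$ share a cube. By Taylor's theorem, $\|f-\Pi f\|_\infty\le CH^s\|f\|_{C^s}$ for $s\in\{\alpha,\beta\}$. Define

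$$\hat w_k(l)=1+\frac1n\sum_{i=1}^n\{m\,1(K_i=k)-1\}\Pi(l,L_i).$$

Then $\operatorname{av}_k\hat w_k=1$, and $\mathrm E\hat w_k=\Pi w_k\ge1/(2M)$ because $H$ is small. The summands and their variances are bounded by $CmH^{-d}$. Bernstein's inequality gives

$$pr\{\hat w_k(l)<0\}\le\exp(-cnH^d/m)\le n^{-cC_1}.$$

Use the probabilities $\hat w_k(l)/m$ when all are nonnegative, and uniform probabilities otherwise. This is a blind protocol. Since $m\le n$ and $|\hat w_k|\le Cn$, the replacement changes the expected outcome by at most $Cn^{2-cC_1}$. For large $C_1$ this is at most $Cn^{-(\alpha+\beta)/d}$. Without the replacement the shortfall would be

$$\operatorname{av}_k\int(w_k-\Pi w_k)\mu_k=\operatorname{av}_k\int(w_k-\Pi w_k)(\mu_k-\Pi\mu_k)\le CH^{\alpha+\beta}.$$

Adding the two bounds completes the proof. ∎
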